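# A one-integral proof of concavity for the NLP-Id bound for maximum-entropy sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anstreicher, Fampa, Lee, Li and Ponte showed that the NLP-Id relaxation of the maximum-entropy sampling problem (MESP) is a convex program on two intervals of its scaling parameter. We observe that, on both intervals, the objective function is a constant minus twice a cumulant generating function. Their theorem is then an instance of Hölder's inequality.

## 1. Introduction

The NLP-Id bound for MESP goes back to [2]. Its objective function is the log-determinant of a matrix that involves square roots of the variables, so its concavity is not evident. In fact, concavity depends on a scaling parameter $\gamma$. In terms of the extreme eigenvalues of the covariance matrix, results of [2] give concavity for $\gamma\le 1/\lambda_{\max}$. Recently, [1, Thm. 6] established it on both that interval and the new interval $\gamma\ge 1/\lambda_{\min}$.

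Two proofs appear in [1]. The first, building on [9] and [7], transforms the objective function into that of a D-optimality relaxation; the same transformations occur in [8, §3.2]. It then relies on the concavity of the log-determinant, a theorem of Fan [4]. The second, for positive-definite covariance matrices, computes the Hessian and relies on the Schur product theorem.

Our proof neither transforms nor differentiates the objective function. The square roots that cause the difficulty are exactly what appears in a covariance matrix when the $i$-th variance is multiplied by $x_i$. The squared length of the rescaled random vector is *linear* in $x$, and concavity follows from this linearity.

The tools are classical. The formula for the Laplace transform of the squared components of a Gaussian vector underlies the multivariate gamma distribution of [5]; also see [6, Lem. 4]. Combining a Gaussian integral with Hölder's inequality is how Fan's theorem is proved in [3, Chap. 2]. Our contribution is to see that these two steps apply directly to NLP-Id. No result from these works is assumed in our proof.

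**Organization and contributions.** In §2, we state the problem and the bound. In §3, we prove [1, Thm. 6] in full, including singular covariance matrices, both endpoints for $\gamma$, and the boundary of the feasible region. We then compare the proof with the earlier ones. In §4, we obtain strict concavity, and we show that the complementation theorem of [1] also needs no passage through D-optimality.

**Notation.** The all-one vector is $\mathbf e$, and $I_n$ is the order-$n$ identity matrix. We write $\mathbb S^n_+$ and $\mathbb S^n_{++}$ for the symmetric positive-semidefinite and positive-definite matrices of order $n$, and $\succeq$ for the Löwner order. For a vector $x$, we abbreviate the diagonal matrix $\operatorname{Diag}(x)$ by $X$. Expectation is $\mathbb E$, and $\operatorname{ldet}:=\log\det$. We use the conventions $\log 0=-\infty$ and $0^{-1/2}=+\infty$.

## 2. MESP and the NLP-Id bound

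**MESP.** The data are a matrix $C\in\mathbb S^n_+$, with greatest and least eigenvalues $\lambda_{\max}$ and $\lambda_{\min}$, and an integer $s$ with $0<s<n$ and $s\le\operatorname{rank}(C)$. The problem, posed in [10], asks for an order-$s$ principal submatrix of $C$ with greatest log-determinant.

**NLP-Id bound.** For $\gamma>0$ and $x\in[0,1]^n$, let
$$
R(x):=I_n+X^{1/2}(\gamma C-I_n)X^{1/2},\qquad f(x):=\operatorname{ldet}R(x).
$$
Because $R(x)=(I_n-X)+\gamma X^{1/2}CX^{1/2}\succeq 0$, the function $f$ is well defined, with values in $[-\infty,+\infty)$. Following [1], the bound is
$$
z_\gamma(C,s):=\max\left\{f(x)-s\log\gamma\ :\ \mathbf e^{\mathsf T}x=s,\ x\in[0,1]^n\right\}.
\tag{NLP-Id($\gamma$)}
$$

## 3. Both intervals of $\gamma$ from one integral

**Lemma 1.** *Suppose that $\sigma(\gamma C-I_n)\succeq0$, where $\sigma\in\{-1,+1\}$. Let $Z$ be a centered (possibly degenerate) Gaussian vector having this matrix as its covariance, and let $V:=-\frac{\sigma}{2}(Z_1^2,\dots,Z_n^2)^{\mathsf T}$. Then*
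$$
f(x)=-2\log\mathbb E\exp(x^{\mathsf T}V)\qquad\text{for all }x\in[0,1]^n .
$$

*Proof.* Let $r_1,\dots,r_n\ge0$ be the eigenvalues of $R(x)$. The Gaussian vector $X^{1/2}Z$ has covariance $\sigma(R(x)-I_n)$. So its coordinates in an orthonormal eigenbasis of $R(x)$ are uncorrelated, hence independent, with variances $\sigma(r_j-1)$. Therefore $x^{\mathsf T}V=-\frac\sigma2\|X^{1/2}Z\|^2$ is distributed as $-\frac12\sum_j(r_j-1)g_j^2$, for independent standard normal variables $g_j$. This gives
$$
\mathbb E\exp(x^{\mathsf T}V)=\prod_{j=1}^n\int_{-\infty}^{\infty}e^{-r_jt^2/2}\,\frac{dt}{\sqrt{2\pi}}=\prod_{j=1}^n r_j^{-1/2}=(\det R(x))^{-1/2},
$$
where every expression equals $+\infty$ if some $r_j$ is zero. ∎

**Theorem 2** ([1, Thm. 6]). *Suppose that $C\in\mathbb S^n_+$ and $\gamma\in(0,1/\lambda_{\max}]$, or that $C\in\mathbb S^n_{++}$ and $\gamma\in[1/\lambda_{\min},+\infty)$. Then $f$ is concave on $[0,1]^n$, and so NLP-Id($\gamma$) is a convex optimization problem.*

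*Proof.* Lemma 1 applies, with $\sigma=-1$ on the first interval and $\sigma=+1$ on the second. For $x,y\in[0,1]^n$ and $0<\theta<1$, Hölder's inequality gives
$$
\mathbb E\exp\!\big((\theta x+(1-\theta)y)^{\mathsf T}V\big)\le\big(\mathbb E\exp(x^{\mathsf T}V)\big)^{\theta}\,\big(\mathbb E\exp(y^{\mathsf T}V)\big)^{1-\theta}.
\tag{1}
$$
Applying $-2\log$ to both sides, we get $f(\theta x+(1-\theta)y)\ge\theta f(x)+(1-\theta)f(y)$. ∎

The proof also explains why there are two intervals. They consist of precisely those $\gamma$ for which $\gamma C-I_n$ is, up to sign, a covariance matrix.

*Remark 3 (comparison with the earlier proofs).* The shorter of the two arguments in [1], even with its two cases merged, has four steps:

- (a) factor $\gamma C-I_n=\sigma AA^{\mathsf T}$, with $A\in\mathbb R^{n\times m}$;
- (b) use Sylvester's identity $\det(I+FG)=\det(I+GF)$ to replace $R(x)$ by $I_m+\sigma A^{\mathsf T}XA$;
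- (c) check that this new matrix is positive semidefinite;
- (d) invoke Fan's theorem that $\operatorname{ldet}$ is concave on $\mathbb S^m_+$.

In our proof, (a) survives only as the existence of $Z$, and (b)–(d) are not used. In their place are one Gaussian integral and Hölder's inequality, which are the two steps that [3] spends on (d) alone. The earlier argument is also brief once (b) and (d) are quoted, so the saving lies in what has to be proved. The whole theorem now costs what the last step of that argument did. The Hessian formula and the Schur product theorem are not needed either.

*Remark 4.* Any proof of Theorem 2 must do at least the work of Fan's theorem, which is a special case of it. Indeed, take $P,Q\in\mathbb S^m_{++}$, scaled by a common factor so that $P,Q\succeq I_m$. Set
$$
A^{\mathsf T}:=\big(\,(P-I_m)^{1/2}\ \ \ (Q-I_m)^{1/2}\,\big),\qquad C:=I_{2m}+AA^{\mathsf T},\qquad \gamma:=1,\qquad s:=m.
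$$
Then $\gamma=1/\lambda_{\min}$. By Sylvester's identity, the value of $f$ at the feasible point $(\theta\mathbf e,(1-\theta)\mathbf e)$ is $\operatorname{ldet}(\theta P+(1-\theta)Q)$.

## 4. Strict concavity and complementation

Nothing in this section is needed for Theorem 2. First, the equality case of (1) sharpens that theorem away from the two endpoints.

**Corollary 5.** *If $\gamma$ is in the interior of either interval of Theorem 2, then $f$ is strictly concave on $\{x\in[0,1]^n: f(x)>-\infty\}$.*

*Proof.* Suppose that $f(x)$ and $f(y)$ are finite and that (1) holds with equality. Then $\exp(x^{\mathsf T}V)$ and $\exp(y^{\mathsf T}V)$ are almost surely proportional, so $\sum_i(x_i-y_i)Z_i^2$ is almost surely constant. The covariance of $Z$ is now nonsingular, so $Z$ has a positive density on $\mathbb R^n$. Hence the polynomial $\sum_i(x_i-y_i)z_i^2$ is constant, which forces $x=y$. ∎

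The endpoints cannot be included, because $C=I_n$ and $\gamma=1$ give $f\equiv0$.

The D-optimality reformulations are used again in [1, Thm. 9], to relate the new interval to the complementary instance $(C^{-1},n-s)$. One matrix product gives the same relation for every $\gamma>0$.

**Theorem 6** (see [1, Thm. 9] for $\gamma\ge1/\lambda_{\min}$). *For $C\in\mathbb S^n_{++}$ and $\gamma>0$, we have*
$$
z_\gamma(C,s)=z_{1/\gamma}(C^{-1},n-s)+\operatorname{ldet}C .
$$

*Proof.* For $x>0$, we have $X^{1/2}R(x)X^{-1/2}=I_n-X+\gamma XC$. By continuity, $\det R(x)=\det(I_n-X+\gamma XC)$ on all of $[0,1]^n$. Let $\bar f$ be defined like $f$, with $(C^{-1},1/\gamma)$ in place of $(C,\gamma)$. Taking $\operatorname{ldet}$ in
$$
I_n-X+\gamma XC=\big(X+\gamma^{-1}(I_n-X)C^{-1}\big)(\gamma C)
$$
gives $f(x)=\bar f(\mathbf e-x)+n\log\gamma+\operatorname{ldet}C$. Equivalently,
$$
f(x)-s\log\gamma=\bar f(\mathbf e-x)-(n-s)\log(1/\gamma)+\operatorname{ldet}C .
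$$
The map $x\mapsto\mathbf e-x$ is a bijection between the two feasible regions, so maximizing over $x$ completes the proof. ∎
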